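\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\R}{\mathbb{R}}

\title{The Frobenius Hessian penalty in planar tomography:\\ dense Hessians or ruled limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-norm of the local Hessian is used in seismic tomography with the expectation that it produces piecewise linear models. A lower bound is proven that limits this sparsity when the Frobenius norm is taken in each pixel. For any fixed finite set of polygonal rays or bounded sensitivity kernels on a square, with zero boundary values, every nonzero reconstruction on a sufficiently fine $N\times N$ grid has an invertible Hessian in at least $cN^2$ pixels. The constant $c>0$ is independent of the data and of the regularization parameter. For other boundary conditions, a convergent sequence of reconstructions with bounded penalty obeys a bound of the same order unless its limit is ruled, i.e.\ bends only along straight lines that do not meet in the domain. In the continuum, the corresponding alternative is proven for every matrix norm that depends only on the singular values, except for multiples of the nuclear norm. For the nuclear norm a counterexample is given.
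\end{abstract}

\section{Introduction}

The goal of this paper is to determine how sparse the Hessian of a two-dimensional tomographic model can be, when the model is reconstructed with an $\ell_1$-norm penalty on that Hessian. We prove a lower bound, describe the models that can escape it, and examine the role of the matrix norm in the penalty.

Seismic data are too few and too noisy to determine a model $u$, so a penalty $J$ is used to select one. \citet{LV} compare several sparsity-promoting penalties in the problems
\begin{equation}
\min_u \frac12\|Ku-y\|^2+\lambda J(u)
\qquad\mbox{and}\qquad
\min_{\|Ku-y\|\le\epsilon}J(u),
\label{problems}
\end{equation}
where $y\in\R^m$ and the rows of $K$ are rays or finite frequency kernels. The smallest reconstruction error in their experiment is obtained with the Hessian penalty
\begin{equation}
J(u)=\sum_{\mathrm{pixels}}\|\Hess(u)\|_F .
\label{HP}
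\end{equation}
They expect this penalty to make the Hessian vanish in most pixels, and the model to be piecewise linear. The Frobenius norm is chosen among the isotropic matrix norms for its ease of use. A similar expectation motivates the Hessian Schatten norm penalties of \citet{LWU}.

For other penalties such an expectation is a theorem. Let $J(u)=\sum_i|(Au)_i|$ with $A$ invertible, e.g.\ a wavelet transform or the five-point Laplacian with zero boundary values. Then some solution of (\ref{problems}) has at most $m$ nonzero entries in $Au$, however fine the grid. In one dimension, penalizing the second derivative gives a linear spline with at most $m$ knots \citep{UFW}.

We show that the penalty (\ref{HP}) behaves in the opposite way. Fix finitely many polygonal rays or bounded kernels, possibly just one, and impose zero boundary values. On a fine $N\times N$ grid, \emph{every} nonzero solution of (\ref{problems}) then has a Hessian of full rank in at least $cN^2$ pixels, whatever $y$, $\lambda$ and $\epsilon$ are. The exponent is the largest possible. Without the boundary condition, the only fine-grid limits that can escape such a bound are ruled models, and these contain no isolated anomaly. The constant $c$ comes from a compactness argument and is not explicit.

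The closest earlier results concern the unit ball of the continuum penalty, whose extreme points enter the representer theorems of \citet{Boyer} and \citet{BC}. \citet[Theorem~21 and Remark~22]{AABU} prove that piecewise linear functions on a square are dense in energy for the nuclear norm, and observe that this fails for the other Schatten norms. A related limitation of yield-line mechanisms is known in the theory of plastic plates \citep{Braestrup}. \citet{ABC} prove that the cone $(1-|x|)_+$, which is not piecewise linear, is an extreme point, and \citet{BIW} give a vectorial analogue. These results show that piecewise linear models do not exhaust the possibilities. They do not exclude sparse solutions for a given $K$ and $y$, and they do not count pixels. Dense solutions were observed numerically for plate problems by \citet{ACO}. We are not aware of an earlier lower bound that holds for all data.

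The proof has two parts. On the grid, the smallest singular value of the Hessian is shown to be unable to concentrate away from the rays. A sequence of sparse solutions therefore has a limit whose Hessian measure has rank one. This part uses a discrete form of the difference quotient estimate for stresses in plasticity; see \citep{FS}. We then show that an optimal model with a rank one Hessian is ruled. Here we adapt the entropy and commutator method developed for the eikonal equation \citep{JOP,DLI}, and add a blow-up argument that continues the rulings across the rays. Known developability theorems \citep{Pakzad,Jerrard} assume from the start enough to exclude the tip of a pyramid. In our setting such tips have to be excluded by optimality.

Section~\ref{resultsection} contains the definitions, the three theorems and an example. Section~\ref{formulasection} collects explicit formulas for the variational equations. The rigidity of rank one models is proven in Section~\ref{rigiditysection}, and the theorems are proven in Section~\ref{proofsection}.

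\section{Sparsity of Hessian-regularized models}
\label{resultsection}

\subsection{Measurements and penalties}

Let $\Omega=(0,1)^2$. We fix measures $\mu_1,\ldots,\mu_m$ on $\Omega$ and set $(Ku)_i=\int u\,d\mu_i$. Throughout the paper each $\mu_i$ is either a bounded kernel, $\mu_i=k_i\,dx$ with $k_i\in L^\infty(\Omega)$, or the length measure $\Hone$ on a polygonal ray with finitely many segments. We write $Z$ for the union of the lines that contain these segments.

Let $h=1/N$. A grid model is a function on $\{1,\ldots,N\}^2$. It is identified with the function on $\Omega$ that equals $u(p)$ on the pixel $hp-[0,h)^2$, and this defines $Ku$. Smooth functions are sampled at the points $hp$. As in \citep{LV} we use forward differences:
\[
\Delta_k u(p)=u(p+e_k)-u(p),\qquad \Hess(u)_{jk}=\Delta_j\Delta_k u\qquad (j,k=1,2).
\]
Two versions of (\ref{HP}) are needed:
\[
J_N(u)=\sum_{p\in\{1,\ldots,N-2\}^2}\|\Hess(u)(p)\|_F,
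\qquad
J_N^0(u)=\sum_{p\in\mathbb{Z}^2}\|\Hess(u)(p)\|_F .
\]
In the second sum $u$ is extended by zero, which is what we mean by zero boundary values. For $U\subseteq\Omega$, let $R_U(u)$ be the number of $p\in\{1,\ldots,N-2\}^2$ with $hp\in U$ for which $\Hess(u)(p)$ is invertible. It is a lower bound for the number of pixels with nonzero Hessian.

We call $u$ \emph{minimal} for a penalty $J$ if $J(u)\le J(v)$ whenever $Kv=Ku$. All solutions of the problems (\ref{problems}), with $\lambda>0$ or $\epsilon\ge0$, are minimal. Let $V_N$ be the space of grid models that vanish outside $\{3,\ldots,N-2\}^2$. We call $u$ \emph{interior minimal} if
\[
J_N(u)\le J_N(u+v)\qquad\mbox{for all $v\in V_N$ with $Kv=0$.}
\]
This weaker property does not depend on how the boundary is treated. It holds for minimal models of $J_N$ and of $J_N^0$, for the boundary convention of \citet[Section~4]{LV}, and when the square is a patch of a larger grid, such as a face of the cubed sphere.

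The continuum models form the space $BH(\Omega)$ of functions whose distributional Hessian $D^2u$ is a finite measure. We write $\nabla^2u$ for the density of its absolutely continuous part. The following facts will be used.
\begin{itemize}
\item[(a)] In the plane, functions with bounded Hessian are continuous, and on a square they are bounded (\citealp{Demengel}; \citealp[Proposition~13 and Lemma~17]{AABU}).
\item[(b)] The restriction of $D^2u$ to a line with unit normal $n$ is $j\,n\otimes n\,\Hone$ with $j$ integrable. This is the jump formula \citep[Theorem~3.77]{AFP} for $\nabla u$, combined with the symmetry of $D^2u$.
\item[(c)] The singular part of $D^2u$ has a density of rank one with respect to its total variation \citep{Alberti}.
\end{itemize}
By an \emph{isotropic norm} we mean a norm $\Phi$ on $2\times2$ matrices that depends only on the singular values, scaled so that $\Phi(n\otimes n)=1$ for unit vectors $n$. All Schatten norms are examples, including the nuclear norm $\|\cdot\|_*$, which is the sum of the singular values. We write
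\[
D^2u=P\,\omega,\qquad \omega\ge0,\qquad \Phi(P)=1\quad\mbox{$\omega$-a.e.},
\]
and define the continuum penalty by $J_\Phi(u)=\omega(\Omega)$.

Finally, let $U\subseteq\Omega$ be open and convex. A chord is a nonempty intersection $I$ of a line with $U$, and $n_I$ is its unit normal. We call $u$ \emph{ruled in $U$} if
\begin{equation}
D^2u=\int n_I\otimes n_I\;\Hone|_I\;d\pi(I)\qquad\mbox{in }U
\label{ruled}
\end{equation}
for a signed Radon measure $\pi$ whose support consists of pairwise disjoint chords. Ruled models have no isolated anomalies:

\begin{lemma}\label{maxlemma}
Let $u$ be ruled in $U$ and continuous on $\overline V$, where $V\subseteq U$ is open and nonempty. For every affine function $a$, the maximum and the minimum of $u-a$ over $\overline V$ are attained on $\partial V$.
\end{lemma}
\begin{proof}
Let $x\in U$. On a small disc around $x$, the model $u$ differs by an affine function from $\frac12\int\mathrm{dist}(\cdot,\ell_I)\,d\pi(I)$. Here $\ell_I$ is the line that contains $I$, and the integral is over the chords that meet the disc. If $x$ lies on a chord of the support, then $u$ is affine along this chord near $x$, because no other chord of the support crosses it. Otherwise $u$ is affine near $x$, as the union of these chords is closed in $U$. In both cases $u$ is affine on an open segment through $x$. A maximizer of $\pm(u-a)$ with largest Euclidean norm can therefore not lie in $V$.
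\end{proof}

\subsection{Lower bounds}

The first theorem makes no assumption on the data or on the shape of the solution.

\begin{theorem}\label{zerotheorem}
There are $c>0$ and $N_0$, depending only on $\mu_1,\ldots,\mu_m$, such that for $N\ge N_0$ every nonzero grid model $u$ that is minimal for $J_N^0$ satisfies
\[
R_\Omega(u)\ge cN^2 .
\]
\end{theorem}

It is deduced from a local statement that holds for any boundary condition.

\begin{theorem}\label{gridtheorem}
Let $u_N$ be interior minimal grid models, for a sequence $N\to\infty$. Suppose that $J_N(u_N)$ is bounded and that $u_N\to u$ in $L^1_{\mathrm{loc}}(\Omega)$. Then, for every open convex $U\subseteq\Omega$, the limit $u$ is ruled in $U$ or
\[
\liminf_{N\to\infty}R_U(u_N)/N^2>0 .
\]
\end{theorem}

For the penalized problem with fixed $y$ and $\lambda$, the penalty is at most $\|y\|^2/(2\lambda)$. By the Poincar\'e inequality a subsequence then converges after affine functions are subtracted, and this subtraction affects neither interior minimality nor $R_U$. By Lemma~\ref{maxlemma}, the second alternative holds in every disc around a strict local extremum of the limit.

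In the continuum the dependence on the matrix norm can be settled completely.

\begin{theorem}\label{normtheorem}
Let $\Phi$ be an isotropic norm other than the nuclear norm, and let $u\in BH(\Omega)$ be minimal for $J_\Phi$. Then, for every open convex $U\subseteq\Omega$, the model $u$ is ruled in $U$ or $\det\nabla^2u\ne0$ on a subset of $U$ of positive area. For the nuclear norm this statement is false, already for two smooth kernels.
\end{theorem}

In particular, consider a piecewise linear model in which two non-parallel creases meet inside $\Omega$. Unless $\Phi$ is the nuclear norm, this model is not recovered exactly from any finite set of polygonal rays and bounded kernels, even without noise.

\subsection{Comparison of matrix norms on a synthetic example}
\label{examplesection}

Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ that takes the value $1$ exactly at $1/2$. We use the two kernels $k_i(x)=\chi''(x_i)$. Integration by parts gives $(Kv)_i=\int\chi(x_i)\,d(\partial_i^2v)$ for $v\in BH(\Omega)$. Every matrix satisfies $|M_{11}|\le\Phi(M)$ and $|M_{11}|+|M_{22}|\le\|M\|_*$. Hence
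\[
J_\Phi(v)\ge(Kv)_1\qquad\mbox{and}\qquad J_{\|\cdot\|_*}(v)\ge(Kv)_1+(Kv)_2 .
\]
The first inequality is an equality for $|x_1-\frac12|$. This model is thus minimal for every $\Phi$, and the ruled alternative cannot be omitted. The second is an equality for
\[
|x_1-\tfrac12|+|x_2-\tfrac12| .
\]
This model is piecewise linear and minimal for the nuclear norm. It has a strict minimum, so it is not ruled. This proves the last assertion of Theorem~\ref{normtheorem}.

The same happens on the grid. Put $S(i)=h\sum_{l\le i}\chi'(lh)$, so that $S(i)=\chi(ih)+\mathcal{O}(h)$. Summation by parts gives $(Kv)_k=\sum_pS(p_k)\Delta_k^2v(p)$ for $v\in V_N$. Let $i_0$ maximize $|S|$. Then $hi_0\to1/2$, and $S(i_0)>0$ for large $N$. For $u_N(p)=h|p_1-i_0-1|$ and $v\in V_N$ we find
\[
J_N(u_N+v)\ge\sum_{p\in\{1,\ldots,N-2\}^2}\frac{S(p_1)}{S(i_0)}\,\Delta_1^2(u_N+v)(p)=J_N(u_N)+\frac{(Kv)_1}{S(i_0)} .
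\]
So $u_N$ is interior minimal, and its Hessian is nonzero in only $N-2$ pixels. If the Frobenius norm is replaced by the nuclear norm, the same computation with both diagonal entries applies to $h|p_1-i_0-1|+h|p_2-i_0-1|$. This model has an invertible Hessian in a single pixel. Theorem~\ref{gridtheorem} therefore also fails for the nuclear norm.

\section{Explicit formulas for the variational equations}
\label{formulasection}

In this section and the next, $U$ is a bounded open convex set and $\Phi$ is an isotropic norm other than the nuclear norm. We write $W:M=\sum_{jk}W_{jk}M_{jk}$.

A \emph{dual field} is a measurable field $w$ of symmetric matrices on $U$ such that $w(x):M\le\Phi(M)$ for all symmetric $M$, and
\begin{equation}
\int w:D^2\phi\,dx=\int\phi\,d\mu\qquad\mbox{for all }\phi\in C_c^\infty(U).
\label{dualeq}
\end{equation}
The \emph{source} $\mu$ is required to be a finite signed measure without atoms that has a bounded density outside a finite union of lines $Z$.

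The assumption on $\Phi$ enters as follows. If $\Phi(\mathrm{Id})=2$, the triangle inequality gives $\Phi(\mathrm{diag}(1,b))=1+b$ for $0\le b\le1$, so that $\Phi$ is the nuclear norm. Hence $\Phi(\mathrm{Id})=2-2\kappa$ with $\kappa>0$. The absolute values of the eigenvalues of $w(x)$ are at most $1$, and their sum is at most $2-2\kappa$. The smaller one is thus at most $1-\kappa$. Let $\xi(x)$ be a corresponding unit eigenvector, chosen measurably. For every unit vector $n$ and every sign $\sigma$ we obtain
\begin{equation}
\kappa\,(n\cdot\xi)^2\le1-\sigma\,n\cdot wn,
\qquad
|wn-\sigma n|^2\le2\,(1-\sigma\,n\cdot wn).
\label{matrixineq}
\end{equation}

The product of $w$ with a Hessian measure is defined in the manner of \citet{Anzellotti}. Let $\rho$ be a smooth radial mollifier that is positive in the open unit disc and zero elsewhere. Put $\rho_t=t^{-2}\rho(\cdot/t)$, and write $f_t=\rho_t*f$ for any other function $f$. For $v\in BH(U)$ and $\phi\in C_c^\infty(U)$ we have $D^2(\phi v)=\phi D^2v+B(\phi,v)$, with
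\[
B(\phi,v)=\nabla\phi\otimes\nabla v+\nabla v\otimes\nabla\phi+vD^2\phi .
\]
Testing (\ref{dualeq}) with $(\phi v)_t$ gives, for small $t$,
\begin{equation}
\int\phi\,w_t:dD^2v=\int(\phi v)_t\,d\mu-\int w_t:B(\phi,v)\,dx .
\label{mollified}
\end{equation}
As $v$ is continuous, the following limit exists:
\begin{equation}
[w,v](\phi):=\lim_{t\to0}\int\phi\,w_t:dD^2v=\int\phi v\,d\mu-\int w:B(\phi,v)\,dx .
\label{pairing}
\end{equation}
For $D^2u=P\omega$ and $\phi\ge0$ one always has $[w,u](\phi)\le\int\phi\,d\omega$. We say that $w$ \emph{certifies} $u$ if equality holds for all such $\phi$.

We say that $u$ has \emph{rank one} if $P=\sigma\,n\otimes n$ holds $\omega$-a.e., with a sign $\sigma(x)$ and a unit vector $n(x)$. We then write $\tau(x)$ for a unit vector orthogonal to $n(x)$. If such a model is certified by $w$, then
\begin{equation}
\gamma_\phi(t):=\int\phi\,(1-\sigma\,n\cdot w_tn)\,d\omega\longrightarrow0\qquad(t\to0)
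\label{gap}
\end{equation}
for all $0\le\phi\in C_c^\infty(U)$. The integrand is nonnegative.

We also need traces of $w$. Let $\ell$ be a line with normal $n$. The function $v=\frac12\mathrm{dist}(\cdot,\ell)$ has $D^2v=n\otimes n\,\Hone|_\ell$. By (\ref{pairing}), the bounded functions $n\cdot w_tn$ converge weakly-$*$ on compact subsets of $\ell\cap U$ to a function $w_\ell$ with $|w_\ell|\le1$, and
\begin{equation}
\int_\ell\phi\,w_\ell\,d\Hone=\int\phi v\,d\mu-\int w:B(\phi,v)\,dx .
\label{trace}
\end{equation}
An open segment $I\subseteq\ell\cap U$ with a sign $\sigma_I$ is called \emph{active} if $w_\ell=\sigma_I$ a.e.\ on $I$.

A rank one model is a \emph{superposition of segments} in an open set $D\subseteq U$ if there is a positive measure $\pi$ on the signed open segments in $D$ such that
\begin{equation}
\int_DF(x,P(x))\,d\omega=\int\!\!\int_IF(x,\sigma_I\,n_I\otimes n_I)\,d\Hone\,d\pi(I)
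\label{superposition}
\end{equation}
for all bounded Borel functions $F$. In that case dominated convergence gives
\[
[w,u](\phi)=\int\!\!\int_I\phi\,\sigma_I\,w_{\ell_I}\,d\Hone\,d\pi(I)\qquad\mbox{for }\phi\in C_c^\infty(D).
\]
Consequently, \emph{$w$ certifies a superposition in $D$ if and only if $\pi$-almost every segment is active}.

\section{Proof of rigidity of certified rank one models}
\label{rigiditysection}

Throughout this section $u\in BH(U)$ has rank one and is certified by a dual field $w$. We first improve (\ref{gap}) away from the rays.

\begin{lemma}\label{gaplemma}
If $0\le\phi\in C_c^\infty(U\setminus Z)$, then $\gamma_\phi(t)=o(t)$.
\end{lemma}
\begin{proof}
Put $B=B(\phi,u)$. Subtracting (\ref{mollified}) from (\ref{pairing}) yields
\[
\gamma_\phi(t)=\int\big(\phi u-(\phi u)_t\big)\,d\mu+\int(w_t-w):B\,dx .
\]
As $\rho$ is even and $\phi u$ has bounded Hessian, $\|\phi u-(\phi u)_t\|_{L^1}=\mathcal{O}(t^2)$. The first term is thus $\mathcal{O}(t^2)$. The second term tends to zero with $t$, so it suffices to show that its derivative does too.

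We have $\partial_tw_t=\sum_k\partial_kW^k_t$, where $W_t^k(x)=\int z_k\rho(z)\,w(x+tz)\,dz$. The derivative is therefore $-\sum_k\int W_t^k:d(\partial_kB)$. Here
\[
\partial_kB=\sigma n_k\,(\nabla\phi\otimes n+n\otimes\nabla\phi)\,\omega+b_k\,dx
\]
with $b_k$ integrable and compactly supported. Because $\int z_k\rho\,dz=0$, the bounded fields $W_t^k$ tend to zero at the Lebesgue points of $w$. Hence $\int W_t^k:b_k\,dx\to0$. For the same reason, and by (\ref{matrixineq}),
\[
|W_t^kn|^2=\Big|\int z_k\rho(z)\big(w(x+tz)n-\sigma n\big)dz\Big|^2\le2\,(1-\sigma\,n\cdot w_tn),
\]
with $n$ and $\sigma$ evaluated at $x$. The remaining part of the derivative is at most $2\sum_k\int|\nabla\phi|\,|W_t^kn|\,d\omega$ in absolute value. This tends to zero by the Cauchy--Schwarz inequality and (\ref{gap}).
\end{proof}

We say that the \emph{transport equation} holds in an open set $D\subseteq U$ if
\begin{equation}
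\int\sigma\,g(\tau)\;\tau\cdot\nabla\psi\;d\omega=0
\label{transport}
\end{equation}
for all $\psi\in C_c^\infty(D)$ and all smooth odd functions $g$ on the unit circle. The integrand does not depend on the orientation of $\tau$. By a partition of unity the property is local. For \emph{linear} $g$, equation (\ref{transport}) holds in all of $U$, because the cofactor matrix $\sigma\,\tau\otimes\tau\,\omega$ of the Hessian is divergence free.

\begin{lemma}\label{transportlemma}
The transport equation holds in $U\setminus Z$.
\end{lemma}
\begin{proof}
Extend $g$ homogeneously of degree one. Then $\nabla g$ is even and $\nabla g(\xi)\cdot\xi=g(\xi)$. Taylor's formula at $\tau=\pm\xi$ gives
\begin{equation}
|g(\tau)-\nabla g(\xi)\cdot\tau|\le C\,(n\cdot\xi)^2
\label{taylor}
\end{equation}
for all unit vectors $\xi,\tau,n$ with $n\perp\tau$. Let $\psi\in C_c^\infty(U\setminus Z)$. Testing the divergence free cofactor matrix with the vector field $\rho_t*(\psi\,\nabla g(\xi))$ yields
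\[
\iint\sigma\;\big(\tau\cdot\nabla\rho_t(x-x')\big)\;\psi(x')\;\nabla g(\xi(x'))\cdot\tau\;dx'\,d\omega(x)=0,
\]
where $\sigma$ and $\tau$ are evaluated at $x$. If $\nabla g(\xi(x'))\cdot\tau$ is replaced by $g(\tau)$, the left hand side becomes $\int\sigma g(\tau)\,\tau\cdot\nabla\psi_t\,d\omega$.

Choose $0\le\phi\in C_c^\infty(U\setminus Z)$ equal to $1$ near the support of $\psi$. From $|\nabla\rho_t|\le Ct^{-1}\rho_{2t}$, (\ref{taylor}) and (\ref{matrixineq}) we find, for small $t$,
\begin{align*}
\Big|\int\sigma g(\tau)\,\tau\cdot\nabla\psi_t\,d\omega\Big|
&\le\frac Ct\iint\phi(x)\,\rho_{2t}(x-x')\,\big(n(x)\cdot\xi(x')\big)^2dx'\,d\omega(x)\\
&\le\frac{C}{\kappa t}\,\gamma_\phi(2t).
\end{align*}
The right hand side tends to zero by Lemma~\ref{gaplemma}, and $\nabla\psi_t\to\nabla\psi$ uniformly.
\end{proof}

\begin{lemma}\label{segmentlemma}
Let $D\subseteq U$ be an open convex set or a punctured disc in which the transport equation holds. Then $u$ is a superposition of maximal segments of $D$.
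\end{lemma}
\begin{proof}
Let $\nu$ be the image of the signed measure $\sigma\omega$ under the map $x\mapsto(x,\pm\tau(x))$, from $D$ to the space of points with an unoriented direction. On this space we use local coordinates $(\vartheta,b,l)$, where $\tau=(\cos\vartheta,\sin\vartheta)$ and $x=b\,\tau^\perp+l\,\tau$. The products $\psi(x)g(\tau)$ span a dense set of test functions, so (\ref{transport}) states that $\partial_l\nu=0$. On each coordinate box, $\nu$ is therefore the product of a signed measure in $(\vartheta,b)$ and $dl$. The first factors agree on overlapping boxes, so they do not change along a segment of $D$. Thus $\nu=\nu_0\otimes dl$, where $\nu_0$ is a signed measure on the maximal segments.

The map $x\mapsto(x,\pm\tau(x))$ is injective. The positive and negative parts $\nu_0^\pm\otimes dl$ of $\nu$ are therefore the images of the restrictions of $\omega$ to $\{\sigma=\pm1\}$. This is (\ref{superposition}), with $\pi=|\nu_0|$ and with $\sigma_I$ the sign of $\nu_0$.
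\end{proof}

It remains to show that the segments do not stop, bend or branch on $Z$. An \emph{arm} at $x_0\in U$ is an active segment with endpoint $x_0$. Its \emph{force} is $\sigma_I\tau_I$, where the unit vector $\tau_I$ points from $x_0$ into the segment.

\begin{lemma}\label{junctionlemma}
If zero is a convex combination of forces of arms at $x_0$, then all arms at $x_0$ are parallel.
\end{lemma}
\begin{proof}
Take $x_0=0$ and let $\sum_{i=1}^qa_i\sigma_i\tau_i=0$ with $a_i>0$. Arms with the same direction have the same sign, so we may assume that the $\tau_i$ are distinct. Let $n_i$ be a unit normal of $\tau_i$.

The rescaled field $w(r\,\cdot)$ is a dual field whose source is the image of $\mu$ under $x\mapsto x/r$. As $\mu$ has no atom, the total variation of this source on any fixed disc tends to zero with $r$. A subsequence of the rescaled fields thus converges weakly-$*$ to a field $\bar w$ on $\R^2$, which is a dual field with zero source on every disc. Formula (\ref{trace}) passes to the limit. Hence every arm of $w$ at $0$ becomes a half-line that is active for $\bar w$, with the same sign.

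Consider the measure $\sum_ia_i\sigma_i\,n_i\otimes n_i\,\Hone|_{\R_+\tau_i}$. Its cofactor matrix has divergence $\sum_ia_i\sigma_i\tau_i\,\delta_0=0$. It is therefore the Hessian of a function $v$. This function is a superposition of active segments, so $\bar w$ certifies it. We apply Lemma~\ref{gaplemma} to $v$ and $\bar w$, with $Z$ empty and $\phi=1$ near $0$. As $\rho_t\ge c\,t^{-2}$ on the disc of radius $t/2$, we get
\[
o(t)=\int_0^{t/4}\big(1-\sigma_1\,n_1\cdot\bar w_t(l\tau_1)\,n_1\big)\,dl
\ \ge\ \frac{c}{4t}\int_{|x|<t/4}\big(1-\sigma_1\,n_1\cdot\bar w\,n_1\big)\,dx .
\]
So the mean of the nonnegative function $1-\sigma_1n_1\cdot\bar wn_1$ over small discs around $0$ tends to zero.

Now repeat the rescaling, starting from $\bar w$. The new limit $\hat w$ satisfies $n_1\cdot\hat wn_1=\sigma_1$ a.e. By (\ref{matrixineq}) its eigenvector $\xi$ equals $\pm\tau_1$, and
\[
|n\cdot\hat wn|\le1-\kappa\,(n\cdot\tau_1)^2\qquad\mbox{a.e.}
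\]
for every unit vector $n$. The same bound holds for the trace of $\hat w$ on any line with normal $n$. The half-line of every arm at $0$ is still active for $\hat w$. Its normal must therefore be orthogonal to $\tau_1$.
\end{proof}

\begin{lemma}\label{gluelemma}
If $u$ is a superposition of segments in a disc $D\subseteq U$, with a finite measure $\pi$, then the transport equation holds in $D$.
\end{lemma}
\begin{proof}
Almost every segment is active. It defines an arm at each of its endpoints $x$ that lies in $D$, with some force $e$. Let $\beta$ be the finite measure on the pairs $(x,e)$ that is induced by $\pi$. Integration along the segments gives, for odd $g$ and $\psi\in C_c^\infty(D)$,
\begin{equation}
\int\sigma\,g(\tau)\,\tau\cdot\nabla\psi\,d\omega=-\int\psi(x)\,g(e)\,d\beta(x,e).
\label{endpoints}
\end{equation}
Disintegrate $\beta$ with respect to its first marginal into probability measures $\beta_x$ on the circle. The left hand side of (\ref{endpoints}) vanishes for linear $g$. Hence $\int e\,d\beta_x(e)=0$ for almost every $x$.

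In finite dimension, the mean of a probability measure lies in the convex hull of any set of full measure. Lemma~\ref{junctionlemma} therefore applies at almost every $x$, and shows that $\beta_x$ is carried by two opposite vectors. Their weights are equal because the mean is zero. So $\int g\,d\beta_x=0$ for every odd $g$, and (\ref{endpoints}) vanishes.
\end{proof}

\begin{proposition}\label{rigidity}
Let $\Phi$ be an isotropic norm other than the nuclear norm. A rank one model $u\in BH(U)$ that is certified by a dual field is ruled in $U$.
\end{proposition}
\begin{proof}
We extend the transport equation of Lemma~\ref{transportlemma} to all of $U$. For $x_0\in Z\cap U$, let $D\subset D'$ be the discs with centre $x_0$ and radii $r$ and $2r$. We take $r$ so small that $D'\subset U$ and that $D'$ meets only lines of $Z$ that pass through $x_0$.

Suppose first that $x_0$ lies on exactly one line $\ell$ of $Z$. By Lemma~\ref{segmentlemma}, $u$ is a superposition of maximal segments in each half of $D'\setminus\ell$. Each of these segments has an endpoint on $\partial D'$. Those that meet $D$ thus have length at least $r$, and their total measure $M$ is at most $\omega(D')/r$. Their intersections with $D$ represent $\omega$ on $D\setminus\ell$.

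On $\ell$ we have $\sigma\omega=j\,\Hone$ by fact (b), and $\tau$ is the direction $\tau_\ell$ of the line. Equation (\ref{transport}) for the linear function $g(\tau)=\tau\cdot\tau_\ell$ gives
\[
\Big|\int_\ell j\;\tau_\ell\cdot\nabla\psi\,d\Hone\Big|\le2M\,\|\psi\|_\infty\qquad\mbox{for }\psi\in C_c^\infty(D).
\]
Hence $j$ has bounded variation on $\ell\cap D$. By the coarea formula the sets $\{\pm j>a\}$ are, up to null sets, finite unions of intervals for almost every $a>0$, and the number of intervals is integrable over $a>0$. These intervals, with sign $\pm$ and weight $da$, represent $\omega$ on $\ell\cap D$. So $u$ is a superposition in $D$ with a finite measure. By Lemma~\ref{gluelemma} the transport equation holds in $D$.

Suppose next that $x_0$ lies on several lines of $Z$. By the first case the transport equation holds in $D'\setminus\{x_0\}$, so Lemma~\ref{segmentlemma} applies there. Again every maximal segment has an endpoint on $\partial D'$, and those that meet $D$ have finite total measure. Since $\omega(\{x_0\})=0$, Lemma~\ref{gluelemma} gives the transport equation in $D$.

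The transport equation thus holds in $U$. By Lemma~\ref{segmentlemma}, $u$ is a superposition of chords, which gives (\ref{ruled}), and almost all of these chords are active. Two different active chords cannot meet in $U$. Indeed, at a common point the two halves of one chord are arms with opposite forces, so the other chord would be parallel to it by Lemma~\ref{junctionlemma}. Crossing inside $U$ is an open condition on pairs of chords. The chords in the support are therefore pairwise disjoint as well.
\end{proof}

\section{Proof of the lower bounds}
\label{proofsection}

Minimality only depends on the null space of $K$. Without loss of generality the $\mu_i$ are therefore linearly independent. We can then fix $\varphi_1,\ldots,\varphi_m\in C_c^\infty(\Omega)$ with $(K\varphi_j)_i=\delta_{ij}$.

\subsection{The continuum problem}

\begin{proof}[Proof of Theorem~\ref{normtheorem}]
The nuclear norm was treated in Section~\ref{examplesection}. Let $\Phi$ be any other isotropic norm. The function $z\mapsto\inf\{J_\Phi(v):Kv=z\}$ is a seminorm on $\R^m$. Take a subgradient $\alpha$ at $Ku$ and put $\mu=\sum_i\alpha_i\mu_i$. Then
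\[
\int v\,d\mu\le J_\Phi(v)\quad\mbox{for all }v\in BH(\Omega),\qquad\int u\,d\mu=J_\Phi(u).
\]
By the Hahn--Banach theorem in $L^1$, there is a dual field $w$ on $\Omega$ with $\int w:D^2v\,dx=\int v\,d\mu$ for all $v\in C^\infty(\overline\Omega)$.

Dilate $u$ slightly about the centre of the square and mollify. This gives uniformly bounded functions $u^k\in C^\infty(\overline\Omega)$ that converge to $u$ pointwise and in $W^{1,1}$. They satisfy $J_\Phi(u^k)\le J_\Phi(u)$, because the penalty is invariant under dilations of the plane and is not increased by mollification. The nonnegative functions $\Phi(D^2u^k)-w:D^2u^k$ have integral at most $J_\Phi(u)-\int u^k\,d\mu$, which tends to zero. For $0\le\phi\in C_c^\infty(\Omega)$, formula (\ref{pairing}) and lower semicontinuity give
\[
[w,u](\phi)=\lim_k\int\phi\,w:D^2u^k\,dx=\lim_k\int\phi\,\Phi(D^2u^k)\,dx\ge\int\phi\,d\omega .
\]
So $w$ certifies $u$. If $\det\nabla^2u=0$ a.e.\ in $U$, then $u$ has rank one in $U$ by fact (c). It is ruled in $U$ by Proposition~\ref{rigidity}.
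\end{proof}

\subsection{The problem on the grid}

Let $u_N$ and $u$ be as in Theorem~\ref{gridtheorem}, and put $H_N=\Hess(u_N)$. From now on $\Phi=\|\cdot\|$ is the Frobenius norm, and $C$ denotes constants that do not depend on $N$.

The variational equations of an interior minimal model provide symmetric matrices $w_N(p)$ and a vector $\alpha_N\in\R^m$ such that
\begin{equation}
\|w_N\|\le1,\qquad H_N=\|H_N\|\,w_N,\qquad\sum_pw_N:\Hess(v)=\langle\alpha_N,Kv\rangle\quad(v\in V_N).
\label{gridkkt}
\end{equation}
The samples of the $\varphi_j$ have bounded penalty, and their data tend to the standard basis of $\R^m$. Inserting them in (\ref{gridkkt}) shows that $\alpha_N$ is bounded.

The measures $\sum_pH_N(p)\delta_{hp}$ are bounded and converge to $D^2u$ as distributions in $\Omega$. In particular $u\in BH(\Omega)$. On compact subsets of $\Omega$, the piecewise constant functions $h^{-1}\Delta_ku_N$ have total variation at most $CJ_N(u_N)$, and they converge to $\partial_ku$ as distributions. By the Poincar\'e and Sobolev inequalities and compactness in $BV$, they are bounded in $L^2_{\mathrm{loc}}$ and converge in $L^1_{\mathrm{loc}}$. On each compact subset we thus have
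\begin{equation}
\sum_p\Big(\|H_N\|+h\sum_k|\Delta_ku_N|+h^2|u_N|\Big)\le C,\qquad\sum_{p,k}|\Delta_ku_N|^2\le C.
\label{bounds}
\end{equation}
It follows that
\begin{equation}
K(\phi u_N)\to K(\phi u)\qquad\mbox{for }\phi\in C_c^\infty(\Omega).
\label{dataconv}
\end{equation}
This is clear for bounded kernels. For a ray, note that the bilinear interpolants of $\phi u_N$ converge weakly in $H^1$ to $\phi u$, so that their integrals along the ray converge. The ray meets $\mathcal{O}(N)$ pixels. By (\ref{bounds}) and the Cauchy--Schwarz inequality, interpolation changes the integral by $\mathcal{O}(h^{1/2})$.

Applying the product rule $\Delta_k(\phi v)(p)=\phi(p+e_k)\Delta_kv(p)+\Delta_k\phi(p)\,v(p)$ twice gives
\begin{equation}
\Hess(\phi u_N)=\phi H_N+B^0+B^1,
\label{leibniz}
\end{equation}
where
\begin{align*}
B^0_{jk}(p)&=\big(\phi(p+e_j+e_k)-\phi(p)\big)\,\Delta_j\Delta_ku_N(p),\\
B^1_{jk}(p)&=\Delta_j\phi(p+e_k)\,\Delta_ku_N(p)+\Delta_k\phi(p+e_j)\,\Delta_ju_N(p)+\Delta_j\Delta_k\phi(p)\,u_N(p).
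\end{align*}

Let $s(M)$ be the smallest singular value of $M$. The next lemma shows that $s(H_N)$ is, in mean square, no larger than for a smooth model. The largest singular value has no such bound, as it can concentrate on creases.

\begin{lemma}\label{gridlemma}
For every $0\le\eta\in C_c^\infty(\Omega\setminus Z)$ and all large $N$,
\[
\sum_p\big(\eta\,s(H_N)\big)^2\le Ch^2 .
\]
\end{lemma}
\begin{proof}
We drop the index $N$. All sums run over a fixed compact neighbourhood of the support of $\eta$ in $\Omega\setminus Z$. Let $L=\Delta_1^T\Delta_1+\Delta_2^T\Delta_2$ be the negative five-point Laplacian, and put
\[
d(p)^2=\sum_{|z|=1}\|w(p+z)-w(p)\|^2,\qquad G=\sum_p\eta^2\,\|H\|\,d^2 .
\]
We first prove that $G\le Ch^2$. If $H(p)\ne0$ then $\|w(p)\|=1$. Hence, at every pixel,
\[
Lw(p):H(p)=\|H(p)\|\sum_{|z|=1}\big(1-w(p+z):w(p)\big)\ge\tfrac12\|H(p)\|\,d(p)^2 .
\]
Set $\phi=\eta^2$. The operator $L$ is symmetric and commutes with $\Hess$. Using (\ref{leibniz}), and (\ref{gridkkt}) with $v=L(\phi u)$, we find
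\begin{equation}
\tfrac12G\le\langle\alpha,KL(\phi u)\rangle-\sum_pLw:B^0-\sum_{p,k}\Delta_kw:\Delta_kB^1 .
\label{threeterms}
\end{equation}
Only the bounded kernels contribute to the first term. By (\ref{leibniz}) and (\ref{bounds}) it is at most $Ch^2\sum_p\|\Hess(\phi u)\|\le Ch^2$.

The first differences of $\phi$ near $p$ are at most $Ch(\eta(p)+h)$. The second term of (\ref{threeterms}) is therefore at most $Ch\sum_p(\eta+h)\|H\|\,d$.

For the third term, use the product rule to write $\Delta_kB^1=E_k+F_k$, where $E_k$ contains the terms with second differences of $u$. These are all evaluated at $p$, so $\|E_k\|\le Ch(\eta+h)\|H\|$. As $\|\Delta_kw\|\le d$, the contribution of $E_k$ has the same bound as the second term. The field $F_k$ consists of second differences of $\phi$ times first differences of $u$, and of third differences of $\phi$ times $u$. Another summation by parts and (\ref{bounds}) give
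\[
\Big|\sum_p\Delta_kw:F_k\Big|\le\sum_p\|\Delta_kF_k\|\le C\sum_p\Big(h^2\|H\|+h^3\sum_j|\Delta_ju|+h^4|u|\Big)\le Ch^2 .
\]
Since $d$ and $\sum_p\|H\|$ are bounded, the Cauchy--Schwarz inequality gives $\sum_p(\eta+h)\|H\|\,d\le C\sqrt G+Ch$. Inequality (\ref{threeterms}) becomes $G\le Ch^2+Ch\sqrt G$. Hence $G\le Ch^2$, and
\begin{equation}
\sum_p(\eta+h)\,\|H\|\,d\le Ch .
\label{firstorder}
\end{equation}

Next we use the fact that $H$ is a Hessian. Fix $p$ and put $W=w(p)$, $a_0=\|H(p)\|$ and $a_k=\|H(p+e_k)\|$. By (\ref{gridkkt}),
\[
H(p)=a_0W,\qquad H(p+e_k)=a_kW+T_k,\qquad\|T_k\|\le a_k\,d(p+e_k).
\]
Differences commute, so $(\Delta_2H)e_1=(\Delta_1H)e_2$. This reads
\[
W\big((a_2-a_0)e_1-(a_1-a_0)e_2\big)=T_1e_2-T_2e_1 .
\]
It follows that $s(W)\,|a_k-a_0|\le\|T_1\|+\|T_2\|$ for $k=1,2$. The function $s$ is $1$-Lipschitz and positively homogeneous. Therefore
\[
|s(H(p+e_k))-s(H(p))|\le\|T_k\|+s(W)\,|a_k-a_0|\le2\big(\|T_1\|+\|T_2\|\big).
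\]
Together with (\ref{firstorder}) and $\sum_ps(H)\le C$, this shows that $f=\eta\,s(H)$ satisfies $\sum_p|\Delta_kf|\le Ch$.

Finally, $|f(p)|$ is at most the sum of $|\Delta_1f|$ over the row of $p$, and at most the sum of $|\Delta_2f|$ over its column. Multiplying these bounds and summing gives
\[
\sum_pf^2\le\sum_p|\Delta_1f|\;\sum_p|\Delta_2f|\le Ch^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gridtheorem}]
Suppose that $h^2R_U(u_N)\to0$ along a subsequence. Passing to a further subsequence, we have $\alpha_N\to\alpha$ and $w_N\to w$ weakly-$*$ in $L^\infty(\Omega)$, where $w_N$ is set to zero on the pixels where it was not defined. Inserting samples of smooth functions in (\ref{gridkkt}) shows that $w$ is a dual field with source $\mu=\sum_i\alpha_i\mu_i$.

Let $0\le\phi\in C_c^\infty(\Omega)$. Equations (\ref{gridkkt}) with $v=\phi u_N$ and (\ref{leibniz}) give
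\[
\sum_p\phi\,\|H_N\|=\langle\alpha_N,K(\phi u_N)\rangle-\sum_pw_N:(B^0+B^1).
\]
Here $\sum_p\|B^0\|\le Ch$, and $h^{-2}B^1\to B(\phi,u)$ in $L^1$. By (\ref{dataconv}) and (\ref{pairing}) the right hand side tends to $[w,u](\phi)$. Lower semicontinuity now yields
\begin{equation}
\int\phi\,d\omega\le\lim_N\sum_p\phi\,\|H_N\|=[w,u](\phi)\le\int\phi\,d\omega .
\label{strict}
\end{equation}
So equality holds throughout, and $w$ certifies $u$.

Let $0\le\eta\in C_c^\infty(U\setminus Z)$. The function $\eta\,s(H_N)$ is nonzero in at most $R_U(u_N)$ pixels. By Lemma~\ref{gridlemma} and the Cauchy--Schwarz inequality,
\[
\sum_p\eta^2s(H_N)\le Ch\sqrt{R_U(u_N)}\longrightarrow0 .
\]
We have $\|M\|_*\le\|M\|+s(M)$. Lower semicontinuity for the nuclear norm and (\ref{strict}) therefore give
\[
\int\eta^2\,\|P\|_*\,d\omega\le\liminf_N\sum_p\eta^2\,\|H_N\|_*\le\int\eta^2\,d\omega .
\]
But $\|P\|_*\ge\|P\|=1$, with equality only for matrices of rank one. So $u$ has rank one in $U\setminus Z$. It has rank one on $Z$ by fact (b). Proposition~\ref{rigidity} shows that $u$ is ruled in $U$.
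\end{proof}

\begin{proof}[Proof of Theorem~\ref{zerotheorem}]
If the theorem fails, there are nonzero minimal models $u_N$, for a sequence $N\to\infty$, with $R_\Omega(u_N)/N^2\to0$. Minimality is preserved by scaling, so we may take $J_N^0(u_N)=1$. Extend the models by zero. They and their difference quotients $h^{-1}\Delta_ku_N$ are supported in a fixed compact set and are bounded in $BV(\R^2)$. A subsequence thus converges in $L^1(\R^2)$ to a function $u$ with bounded Hessian on $\R^2$. By fact (a) it is continuous, so it vanishes on $\partial\Omega$.

The $u_N$ are interior minimal. By Theorem~\ref{gridtheorem} the limit $u$ is ruled in $\Omega$, and Lemma~\ref{maxlemma} with $V=\Omega$ gives $u=0$.

The bounds (\ref{bounds}) now hold on the whole plane, so the argument for (\ref{dataconv}) gives $Ku_N\to0$. There is then a linear combination of the samples of $\varphi_1,\ldots,\varphi_m$ that has the same data as $u_N$ and whose coefficients tend to zero. Its penalty tends to zero as well. This contradicts the minimality of $u_N$.
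\end{proof}

\section{Conclusions}

A lower bound of order $N^2$ was proven for the number of pixels in which a reconstruction with the Frobenius Hessian penalty has an invertible Hessian. With fixed polygonal rays or bounded kernels and zero boundary values, it holds on fine grids for every nonzero solution of the penalized and of the constrained problem. The bound concerns the exact minimizers, so it cannot be avoided by a faster algorithm or by another choice of $\lambda$ or $\epsilon$. For other boundary conditions, sparse reconstructions with bounded penalty can only converge to ruled models, which cannot represent an isolated anomaly.

The choice of matrix norm therefore affects the structure of the solutions. In the continuum, the nuclear norm is the only norm of the singular values that permits a piecewise linear solution whose creases meet. We do not claim that it always produces one.

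Several questions are not settled here. The constant $c$ may be small, so the Hessian can still vanish in a majority of the pixels. The grid estimates are proven for the Frobenius norm only. Bounded kernels may have any shape, but infinitely thin rays are assumed to be polygonal in the grid coordinates. Three-dimensional models are not treated.

\end{document}
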